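# Cubic Complexity of Natural Functional Gradients and the Trace-Class Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural functional gradients optimize a trajectory in a Hilbert space from black-box evaluations of a bounded, possibly discontinuous score. Park, Kim, Lee and Choi showed that $O(d\epsilon^{-4})$ evaluations make the first $d$ modes of this gradient $\epsilon$-small. We remove the truncation and determine the optimal exponent. A recursive update makes the whole gradient $\epsilon$-small in the trajectory norm with $\tilde O(\tau\epsilon^{-3})$ evaluations, where $\tau$ is the normalized trace of the covariance. For every injective trace-class covariance on an infinite-dimensional space, no algorithm has a smaller exponent. For the truncated problem, the minimax complexity is $\tilde\Theta(d\epsilon^{-3})$ when $\operatorname{polylog}(1/\epsilon)\le d\le\epsilon^{-1/2}$. We also find where the cubic rate ends: if the $i$-th Cameron–Martin coordinate has weight $i^{-\beta}$, the optimal exponent is three if and only if $\beta\ge1$.

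## I. Introduction

Motion planners for cluttered scenes often see their objective only through a collision checker or a simulator. The returned score can jump under an arbitrarily small change of the path. Park et al. [1] handle this by exponentiating the score, averaging it over Gaussian perturbations of the whole trajectory, and following the natural gradient of the resulting surrogate.

Their complexity theorem [1, Theorem 2] gives a stationary point after $4d\epsilon^{-4}$ evaluations, where $\epsilon$ is the accuracy relative to the largest possible weight. Only $d$ covariance modes are controlled, and the bound diverges as the resolution increases. Moreover, in a narrow passage the surrogate can be smaller than the largest weight by a very large factor $\kappa$. Accuracy on the scale of the surrogate then costs a further factor $\kappa^4$.

The obstacle to an untruncated analysis is that Gaussian perturbations almost surely lie outside the Cameron–Martin space, while the surrogate is guaranteed to be smooth only along that space. We therefore keep the gradient estimate in a larger space and map it back before each step. We then prove that this larger space cannot be replaced by a substantially smaller one at the same cost.

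This paper makes three contributions. First, under the same boundedness assumption as [1], we give an untruncated ascent method with complexity $\tilde O(\kappa\tau\epsilon^{-3})$, together with an explicit guarantee of reaching the global optimizer. Second, we prove lower bounds for all randomized algorithms with exact evaluations, which show that the factors $\kappa$, $\tau$ and $\epsilon^{-3}$ must be paid together. Third, we identify trace-class decay as the threshold for the cubic rate. Table I summarizes the comparison.

**Table I. Evaluations needed for stationarity of a smoothed objective.**

| Work | Objective | Gradient controlled | Evaluations |
|---|---|---|---|
| Power smoothing [2], [3] | Bounded | In $\mathbb R^d$ | $\operatorname{poly}(d)\,\epsilon^{-4-o(1)}$ |
| Mollified descent [4] | Bounded | In $\mathbb R^d$ | $\tilde O_d(\epsilon^{-4})$ |
| Recursive smoothing [11] | Lipschitz | In $\mathbb R^d$ | $\operatorname{poly}(d)\,\epsilon^{-3}$ |
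| Park et al. [1] | Bounded | First $d$ modes | $O(d\epsilon^{-4})$ |
| This paper | Bounded | First $d$ modes | $\tilde O(d\epsilon^{-3})$, tight in the range above |
| This paper | Bounded | All modes, trajectory norm | $\tilde O(\tau\epsilon^{-3})$, optimal exponent |
| This paper | Bounded | All modes, Cameron–Martin norm | $\Omega(\epsilon^{-4})$ |

## II. Related Work

Xu [2] and Jang et al. [3] localize global optimizers by amplifying the objective before smoothing. Miasojedow and Zakrzewski [4] treat Borel objectives with compactly supported kernels. These analyses are finite-dimensional and give quartic rates. Peixoto et al. [5] study another gradient-free method in Hilbert space.

The mechanism that turns a quartic rate into a cubic one is known. Recursive gradient estimation is due to SARAH [6] and SPIDER [7], and we borrow normalized steps from the latter. Our correction term is the Hessian-aided estimator of Shen et al. [8]. Cubic rates have been obtained for finite-dimensional policy search, including exploration in parameter space [9], [10], and for Lipschitz objectives [11]. Our upper bound adapts this mechanism to untruncated perturbations and to accuracy relative to the surrogate.

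The lower bounds of Arjevani et al. [12] and Xia and Yuan [13] concern other oracle models and need dimension polynomial in $1/\epsilon$. They do not give our result, because a decaying covariance discounts all but a few modes. We instead hide a random path in low dimension, an idea that goes back to Aldous [14] and has been used for stationarity with noiseless oracles [15], [16]. We combine it with the moment-matching priors of Lepski, Nemirovski and Spokoiny [17]. The quartic lower bound is an information argument in the manner of [18].

## III. Preliminaries

### A. Gaussian perturbations and the surrogate

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. Let $\Sigma$ be a positive, injective, trace-class operator with orthonormal eigenvectors $e_i$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The map $Jx=\sum_i\sqrt{\lambda_i}x_ie_i$ is an isometry from $\ell^2$ onto the Cameron–Martin space $\mathcal H_\Sigma$. If $Z$ is a sequence of independent standard normals, then $\sigma JZ\sim\mathcal N(0,\sigma^2\Sigma)$.

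The weight is $g=\exp(N_{\rm pow}f)$, where the objective $f$ equals $-\infty$ on infeasible trajectories. We assume only that $g$ is Borel and $0\le g\le G$. The surrogate and its natural gradient are [1, Lemma 2]

$$F(\mu)=\mathbb E\,g(\mu+\sigma JZ),\qquad \nabla F(\mu)=\sigma^{-1}\mathbb E[g(\mu+\sigma JZ)JZ].$$

### B. Norms on the natural gradient

For weights $1=a_1\ge a_2\ge\dots\ge0$, put

$$|x|_a^2=\sum_i a_ix_i^2,\qquad \|Jx\|_a=|x|_a,\qquad \tau=\sum_i a_i,\qquad (Ax)_i=a_ix_i.$$

Three choices are of particular interest.

- **Projected norm:** $a_i=\mathbf 1\{i\le d\}$. This is the seminorm of [1], and $\tau=d$.
- **Trajectory norm:** $a_i=\lambda_i/\lambda_1$. Then $\|\cdot\|_a=\|\cdot\|_{\mathcal H}/\sqrt{\lambda_1}$ and $\tau=\operatorname{tr}\Sigma/\lambda_1$.
- **Cameron–Martin norm:** $a_i=1$, so that $\tau=\infty$.

### C. Zeroth-order complexity

For $\epsilon\in(0,1]$ and $\kappa\ge1$, we seek $\hat\mu$ with

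$$\sigma\|\nabla F(\hat\mu)\|_a\le\epsilon\max\{F(\hat\mu),G/\kappa\}.\tag{1}$$

The case $\kappa=1$ is the criterion of [1], with absolute tolerance $\epsilon G/\sigma$. Larger $\kappa$ is more demanding.

Let $\mathcal Q_a(\epsilon,\kappa)$ be the least number of exact evaluations of $g$ with which a randomized adaptive algorithm achieves (1), with probability at least $2/3$, for every $g$. Queries and outputs may lie anywhere in $\mathcal H$.

We write $\ell=1+\log\kappa$ and $\Lambda=\log(1/\epsilon)$. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\ell$ and $\Lambda$.

## IV. Trajectory Optimization via Recursive Natural Functional Gradients

### A. Local Regularity of the Surrogate

Fix an initial trajectory $\mu_0$. For $x\in\ell^2$ define

$$w(x,Z)=g(\mu_0+\sigma J(x+Z))/G,\qquad \Phi(x)=\mathbb E\,w(x,Z),\qquad L(x)=\max\{\Phi(x),1/\kappa\}.$$

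At $\hat\mu=\mu_0+\sigma Jx$, condition (1) reads $|\nabla\Phi(x)|_a\le\epsilon L(x)$. The Cameron–Martin identities [1, Lemmas 1–3] give, coordinatewise,

$$\nabla\Phi(x)=\mathbb E[w(x,Z)Z],\qquad \nabla^2\Phi(x)h=\mathbb E\big[w(x,Z)(\langle Z,h\rangle Z-h)\big].\tag{2}$$

**Lemma 1 (Moments relative to the surrogate).** *If $Y\ge0$ satisfies $\|Y\|_{L^q}\le bq$ for all $q\ge1$, then for every integer $j\ge1$,*

$$\mathbb E(w(x,Z)Y)^j\le eL(x)(b\ell j)^j.$$

*Consequently $|\nabla\Phi|\le3\ell L$, $\|\nabla^2\Phi\|_{\rm op}\le6\ell L$, and $\log L$ is $3\ell$-Lipschitz.*

All proofs appear in the appendix. The lemma shows that both the curvature and the sampling variance shrink with the surrogate.

### B. Monte-Carlo Estimation and Update Rule

Assume $\tau<\infty$. For a failure probability $\delta\in(0,1)$, set

$$m=\lceil1/\epsilon\rceil,\quad \eta=\frac{\epsilon}{384\ell},\quad T=\Big\lceil\frac{512\ell}{\eta\epsilon}\Big\rceil,\quad B=\Big\lceil\frac{C\kappa\tau\ell^2}{\epsilon}\log\frac{2\ell}{\epsilon\delta}\Big\rceil.$$

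**Algorithm 1 (Recursive Natural Functional Gradient).** Start at $x_0=0$. For $t=0,\dots,T$:

1. If $m$ divides $t$, begin an *epoch*. Draw $mB$ samples $Z$. Let $v_t$ be the average of $w(x_t,Z)Z$. Let $\hat L$ be the larger of $1/\kappa$ and the average of $w(x_t,Z)$.
2. Otherwise, put $h=x_t-x_{t-1}$. Draw $B$ independent pairs $(Z,U)$, with $U$ uniform on $[0,1]$ and independent of $Z$. Obtain $v_t$ by adding to $v_{t-1}$ the average of
$$w(x_{t-1}+Uh,Z)(\langle Z,h\rangle Z-h).$$
3. If $|v_t|_a\le\epsilon\hat L/8$ or $t=T$, return $\mu_0+\sigma Jx_t$.
4. Set $x_{t+1}=x_t+\eta Av_t/|v_t|_a$.

**Remark (Regularity of the updates).** The estimate $v_t$ need not belong to $\ell^2$. However, $|v_t|_a<\infty$ almost surely and $|Av|\le|v|_a$. Every step therefore has $\ell^2$-length at most $\eta$, and all iterates lie in $\mu_0+\mathcal H_\Sigma$. For the trajectory norm, applying $A$ amounts to applying the covariance once more.

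## V. Evaluation Complexity of Natural Functional Gradients

### A. Upper Bound

We first control the estimation error over an epoch.

**Lemma 2 (Gradient tracking).** *With probability at least $1-\delta$, the following holds in every epoch. If $L_0$ is the value of $L$ at its first iterate, then $L_0/2\le\hat L\le2L_0$, and $|v_t-\nabla\Phi(x_t)|_a\le\epsilon L_0/32$ throughout the epoch.*

On this event, each step multiplies $\Phi+1/\kappa$ by a definite factor. This gives the upper bound.

**Theorem 1 (Cubic complexity in a Hilbert space).** *Suppose $\tau<\infty$. Algorithm 1 uses $O(\ell^2\epsilon^{-2})$ iterations and*

$$O\Big(\frac{\kappa\tau\ell^4}{\epsilon^3}\log\frac{2\ell}{\epsilon\delta}\Big)$$

*evaluations. With probability at least $1-\delta$, the surrogate increases at every step and the output satisfies (1).*

For comparison with [1, Theorem 2], take the projected norm, $\kappa=1$ and $\delta=\epsilon/2$. Since $|\nabla\Phi|\le3$, the expected gradient norm is $O(\epsilon G/\sigma)$ after $O(d\epsilon^{-3}\log(2/\epsilon))$ evaluations, in place of $4d\epsilon^{-4}$.

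The trajectory norm is strong enough to certify global optimality. This turns the qualitative ascent property of [1, Theorem 1] into a guarantee for the output.

**Corollary 1 (Convergence to the optimal trajectory).** *Let $\xi^\star$ maximize $f$, with value $f^\star$, and let $0<r\le\sigma\sqrt{\lambda_1}$. Suppose $f(\xi)\le f^\star-\Delta$ whenever $\|\xi-\xi^\star\|_{\mathcal H}>r$. Suppose also that, for some $0\le\Delta'<\Delta$,*

$$p:=\mathbb P\big(f(\mu_0+\sigma JZ)\ge f^\star-\Delta'\big)>0.$$

*Choose*

$$\epsilon=\frac{r}{2\sigma\sqrt{\lambda_1}},\qquad N_{\rm pow}\ge\frac{\log(1/(\epsilon p))}{\Delta-\Delta'},\qquad G=e^{N_{\rm pow}f^\star},\qquad \kappa=\frac{e^{N_{\rm pow}\Delta'}}p.$$

*Then Algorithm 1, run in the trajectory norm, returns $\hat\mu$ with $\|\hat\mu-\xi^\star\|_{\mathcal H}\le3r$ with probability at least $1-\delta$.*

### B. Lower Bounds

The next bounds hold even for weights with values in $\{0,G\}$, which model a pure collision check.

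**Theorem 2 (Lower bounds for exact evaluations).** *Let $\epsilon\le c$ and $\kappa\ge1$.*

*(i) Fix $a$ and an integer $k\ge11$ with $a_{2k+1}>0$. As $\epsilon\to0$,*
$$\mathcal Q_a\ge\kappa\,\epsilon^{-3+20/k+o(1)}.$$

*(ii) Let $n=2\lceil5\log_2(1/\epsilon)\rceil+1$. If $d\ge\Lambda^C$ and $d/a_d\le\epsilon^{-1/2}\Lambda^{-C}$, then*
$$\mathcal Q_a\ge\kappa\sqrt{a_n}\,d\,a_d\,\epsilon^{-3}\Lambda^{-C}.$$

*(iii) If $d\ge C$ and $a_d\ge C\epsilon^2$, then*
$$\mathcal Q_a\ge c\kappa\,a_d\epsilon^{-2}\min\{d,a_d\epsilon^{-2}\}.$$

In part (i), every stationary point lies at the end of a hidden corridor. The corridor has almost $1/\epsilon$ turns, and each turn takes almost $\epsilon^{-2}$ evaluations to discover. Part (ii) spreads the description of each turn over $d$ modes. Combining the two theorems gives the main result.

**Theorem 3 (Optimal complexity and the trace-class threshold).**

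*(a) In the projected norm, $\mathcal Q_a=\tilde\Theta(\kappa d\epsilon^{-3})$ for $\epsilon\le c$ and $\Lambda^C\le d\le\epsilon^{-1/2}$.*

*(b) Fix $\kappa$. In the trajectory norm, $\mathcal Q_a=\epsilon^{-3+o(1)}$ for every injective trace-class $\Sigma$.*

*(c) Fix $\kappa$, and let $a_i=i^{-\beta+o(1)}$ with $0\le\beta<\infty$. If $\beta\ge1$, then $\mathcal Q_a=\epsilon^{-3+o(1)}$. If $\beta<1$, then*

$$\liminf_{\epsilon\to0}\frac{\log\mathcal Q_a}{\log(1/\epsilon)}\ge\max\Big\{3+\frac{1-\beta}{2+2\beta},\ \frac4{1+\beta}\Big\}>3.$$

*In the Cameron–Martin norm, $\mathcal Q_a\ge c\kappa\epsilon^{-4}$ for $\epsilon\le c$.*

**Remark (Meaning of the threshold).** The perturbation $JZ$ has finite $a$-norm almost surely exactly when $\tau<\infty$. Thus, up to the endpoint $\beta=1$, the cubic rate holds precisely in the norms in which the perturbations themselves are finite.

## VI. Discussion and Limitations

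The results concern worst-case evaluation counts, and we report no experiments. The hard instances have periodic, finely fragmented feasible sets, so structured planning problems may be much easier. The probability $p$ in Corollary 1 can be exponentially small, and we do not claim that the corollary improves on random search.

Three gaps remain. For $\beta<1$ we give only a lower bound on the exponent. For a fixed projection rank $d$, we place the exponent between $3-O(1/d)$ and $3$. We prove that the factor $d$ is optimal only in the range stated in Theorem 3(a).

## VII. Conclusion

Natural functional gradients need no covariance truncation to reach stationarity in the trajectory norm, and the optimal accuracy exponent there is three. The trace of the covariance takes the place of the dimension. Norms whose weights decay polynomially more slowly than $1/i$ require a strictly larger exponent.

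# Supplementary Appendix

## A. Proofs of the Upper Bounds

**Proof of Lemma 1.** Since $0\le w\le1$ and $\mathbb Ew\le L$, Hölder's inequality gives

$$\mathbb E(wY)^j\le\mathbb E[wY^j]\le L^{1-1/\ell}\|Y\|_{L^{j\ell}}^j.$$

Also $L^{-1/\ell}\le\kappa^{1/\ell}\le e$, which proves the moment bound.

For a unit vector $h$, apply this bound with $j=1$ to $|\langle Z,h\rangle|$, where $b=1$, and to $|\langle Z,h\rangle^2-1|$, where $b=2$. By (2), this gives both derivative bounds. The gradient bound implies the Lipschitz bound on $\log L$. ∎

**Proof of Lemma 2.** We use the following form of [19, Theorem 3.3]. If Hilbert-valued martingale differences satisfy $\sum_i\mathbb E_{i-1}\|d_i\|^j\le j!\,\Gamma^{j-2}V/2$ almost surely for all $j\ge2$, then

$$\mathbb P\Big(\max_t\Big\|\sum_{i\le t}d_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2V+2\Gamma s}\Big).$$

Condition on the start of an epoch. Its path has length at most $m\eta\le1/(192\ell)$, so Lemma 1 gives

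$$L_0/2\le L\le2L_0\quad\text{along the whole path.}\tag{A.1}$$

Minkowski's inequality gives $\||Z|_a\|_{L^q}\le\sqrt{q\tau}$. Cauchy–Schwarz then gives

$$\big\||\langle Z,h\rangle Z-h|_a\big\|_{L^q}\le3q\sqrt\tau\,|h|.$$

By (2), the errors $v_t-\nabla\Phi(x_t)$ are partial sums of at most $2mB$ martingale differences, one for each sample. Since $3\eta m\le1$, Lemma 1 applies to every uncentered summand with $b=\sqrt\tau/(mB)$. Centering multiplies the $j$-th moment by at most $2^j$, and $j^j\le e^jj!$. The moment condition therefore holds with

$$\Gamma=2eb\ell,\qquad V=8emBL_0\Gamma^2=\frac{32e^3L_0\tau\ell^2}{mB}.$$

For $s=\epsilon L_0/32$ we have $\Gamma s\le V$. The failure probability is thus at most $2\exp(-c\epsilon B/(\kappa\tau\ell^2))$.

The scalar Bernstein inequality gives $\mathbb P(|\hat L-L_0|>L_0/2)\le2e^{-cmB/\kappa}$. A union bound over at most $T+1$ epochs completes the proof. ∎

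**Proof of Theorem 1.** The algorithm makes at most $(2T+m)B$ evaluations, which is the stated count. Work on the event of Lemma 2.

If the gradient test in step 3 succeeds, then (A.1) gives

$$|\nabla\Phi(x_t)|_a\le\epsilon L_0/4+\epsilon L_0/32\le\epsilon L(x_t).$$

If a step is taken, then $|v_t|_a>\epsilon L_0/16$. Lemma 1 and (A.1) give

$$\begin{aligned}\Phi(x_{t+1})-\Phi(x_t)&\ge\eta\big(|v_t|_a-|v_t-\nabla\Phi(x_t)|_a\big)-6\ell L_0\eta^2\\&\ge\frac{\eta\epsilon L_0}{64}\ge\frac{\eta\epsilon}{256}\big(\Phi(x_t)+1/\kappa\big).\end{aligned}$$

Each step therefore raises $\log(\Phi+1/\kappa)$ by at least $\eta\epsilon/512$. The total increase is at most $\log(1+\kappa)<\ell$. Hence the gradient test succeeds before $T$ steps have been taken. ∎

**Proof of Corollary 1.** On the event of Theorem 1, $F(\hat\mu)\ge F(\mu_0)\ge G/\kappa$. Thus (1) gives $\sigma^2\|\nabla F(\hat\mu)\|_{\mathcal H}\le rF(\hat\mu)/2$.

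Suppose $\varrho=\|\hat\mu-\xi^\star\|_{\mathcal H}>r$. Put $u=(\xi^\star-\hat\mu)/\varrho$ and $X=\hat\mu+\sigma JZ$. When $\|X-\xi^\star\|_{\mathcal H}\le r$, we have $\langle X-\hat\mu,u\rangle\ge\varrho-r$. Otherwise $g(X)\le Ge^{-N_{\rm pow}\Delta}\le\epsilon F(\hat\mu)$. Since $\epsilon\le1/2$,

$$\sigma^2\langle\nabla F(\hat\mu),u\rangle_{\mathcal H}\ge F(\hat\mu)\big[(1-\epsilon)(\varrho-r)-\epsilon\sigma\sqrt{\lambda_1}\big]\ge F(\hat\mu)\frac{\varrho-2r}2.$$

It follows that $\varrho\le3r$. ∎

## B. Tools for the Lower Bounds

From here on, the parameters of Algorithm 1 play no role and their letters are reused. Write $\mathsf P\phi(x)=\mathbb E\phi(x+Z)$ for standard Gaussian smoothing in finite dimension.

Let $\phi:\mathbb R^n\to[0,1]$ be a random Borel function, periodic in each coordinate with deterministic periods. A *coin query* at $x$ returns a fresh Bernoulli variable of mean $\phi(x)$. Call $\phi$ *$Q$-hard* if no algorithm with at most $Q$ coin queries finds a point with $|\nabla\mathsf P\phi|_a\le3\epsilon$ with probability above $1/4$. To prove hardness, it suffices to treat deterministic algorithms.

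**Lemma B.1 (From coins to exact evaluations).** *If a $Q$-hard function exists, then $\mathcal Q_a(\epsilon,\kappa)\ge\kappa Q/5$.*

*Proof.* Divide a period box into $M$ equal cells of diameter $h$. Given $\phi$, assign to each cell an independent Bernoulli value whose mean is the cell average of $\phi/(2\kappa)$. Extend periodically to a function $\tilde g$, and set

$$g(\xi)=G\tilde g(x),\qquad x_i=\frac{\langle\xi-\mu_0,e_i\rangle_{\mathcal H}}{\sigma\sqrt{\lambda_i}}\quad(i\le n).$$

Then $F=G\,\mathsf P\tilde g$ and $\sigma\|\nabla F\|_a=G|\nabla\mathsf P\tilde g|_a$ on all of $\mathcal H$.

The Fourier coefficient of $\tilde g-\phi/(2\kappa)$ at frequency $\omega$ has expected modulus at most $M^{-1/2}+|\omega|h$. Smoothing multiplies it by $e^{-|\omega|^2/2}$. Sum over frequencies and take the partition fine enough. With probability at least $9/10$, the function $\mathsf P\tilde g-\mathsf P\phi/(2\kappa)$ and its gradient are then uniformly at most $\epsilon/(2\kappa)$ in norm. On this event $F\le G/\kappa$, and (1) implies $|\nabla\mathsf P\phi|_a\le3\epsilon$.

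An evaluation in a new cell can be simulated exactly. With probability $1/(2\kappa)$, make a coin query at a uniform point of the cell, and otherwise answer zero. Store the answer for later visits.

By Markov's inequality, $\kappa Q/5$ evaluations use more than $Q$ coin queries with probability at most $1/10$. An algorithm for (1) with this budget would therefore solve the coin problem with probability at least $2/3-1/5>1/4$. ∎

Say that $\phi$ *rises at rate $\theta$ along $v$* on a ball if $\phi(x+tv)-\phi(x)\ge\theta t$ whenever $t\ge0$ and both points lie in the ball. Upward jumps are allowed.

**Lemma B.2 (Smoothing preserves ascent).** *Let $0\le\phi\le1$ rise at rate $\theta\in(0,1]$ along a unit vector $v$ on $B(x,r)$, where $r\ge2+\sqrt n+2\sqrt{\log(8/\theta)}$. Then $\partial_v\mathsf P\phi(x)\ge\theta/2$.*

*Proof.* Gaussian concentration gives $q:=\mathbb P(|Z|\ge r-2)\le\theta^2/64$. Let $\chi$ be a $1$-Lipschitz cutoff equal to one on $B(0,r-2)$ and zero outside $B(0,r-1)$. Split the Gaussian density as $p\chi+p(1-\chi)$.

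For increments $0<t\le1$, the first part contributes at least $\theta(1-q)$ to the difference quotient. The second contributes at most $\|\partial_v(p(1-\chi))\|_{L^1}\le2\sqrt q\le\theta/4$ in absolute value. ∎

## C. The Hidden Corridor

### C.1. Construction

Let $n=2k+1$, $K=\sqrt{a_n}/\epsilon$ and $\nu=1/(32k^2)$. Let $\Omega$ consist of $\lceil\epsilon^{-5/k}\rceil$ equally spaced points of $[-\nu,\nu]$, including the endpoints. Set

$$\alpha=\frac{\nu}{3|\Omega|},\qquad b=\frac8\alpha,\qquad r=2+\sqrt n+2\sqrt\Lambda.$$

For a spacing $D\ge b/\alpha$, put

$$m=\Big\lfloor\frac K{2^{14}nrD}\Big\rfloor,\qquad R=64mD,\qquad s_j=(j+1)D.$$

In both applications $m\ge4$, so $K/(512nr)\le R\le K/(256nr)$.

**The corridor.** Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $\Omega^k$. Define the center line and its frozen versions by

$$\gamma(s)=\sum_{j=1}^m\omega_j\min\{(s-s_j)_+,D\},\qquad \gamma^j(s)=\gamma(\min\{s,s_j\}).$$

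Write $u=(s,y)\in\mathbb R\times\mathbb R^k$. For $1\le j\le m+1$, let

$$C_j=\{-8\le s\le s_j+b,\ \|y-\gamma^j(s)\|_\infty\le\varrho_j(s)\},\qquad \varrho_j(s)=8+\alpha(s-s_{j-1})_+.$$

Put $U_j=C_1\cup\dots\cup C_j$ and $U=U_{m+1}$. The set $U_j$ depends only on $\omega_1,\dots,\omega_{j-1}$. The *end* of the corridor is

$$W=\{u:s>s_{m+1},\ \operatorname{dist}(u,U)\le1\}.$$

Since $b\le\alpha D$, for $s\le s_j+b$ we have

$$\|\gamma(s)-\gamma^j(s)\|_\infty\le\nu b\,\mathbf 1\{s>s_j\}\le\varrho_j(s)-8.\tag{C.1}$$

Hence $U$ contains all points with $-8\le s\le s_{m+1}+b$ and $\|y-\gamma(s)\|_\infty\le8$. Conversely, $\|y-\gamma(s)\|_\infty$ is at most $2\alpha D$ on $U$ and at most $3\alpha D$ on $W$.

Define a background and a ridge by

$$\psi_0(u)=-\|u\|_1,\qquad \psi(u)=D+s-8k\|y-\gamma(s)\|_1.$$

The preceding bounds and $m\ge4$ give, on $U$,

$$0\le\psi-\psi_0\le4mD=R/16,\qquad \|u\|_\infty\le R/32.\tag{C.2}$$

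**The periodic landscape.** We place a copy of the corridor at every critical point of

$$\Psi_0(x)=-\sum_{i\le n}\operatorname{dist}(x_i,2R\mathbb Z).$$

Let $x^0$ be the point of $R\mathbb Z^n$ nearest to $x$, with ties broken periodically. At least $k+1$ coordinates of $x^0/R$ have the same parity. Select $k+1$ of them by a rule that depends only on the parities. Let $u$ be those coordinates of $x-x^0$, and let $w$ be the others. In the cell of $x^0$,

$$\Psi_0=\text{const}+\iota\psi_0(u)+\sum_i\pm|w_i|$$

for a sign $\iota$. With $\chi(w)=\min\{1,(2-8\|w\|_\infty/R)_+\}$, define

$$\Psi=\Psi_0+\iota\chi(w)(\psi-\psi_0)(u)\mathbf 1_U(u),\qquad \phi(x)=\frac12+\frac{\Psi(x/r)}{8nR}.$$

By (C.2), $\Psi=\Psi_0$ outside the *cores* $\|x-x^0\|_\infty\le R/4$. Also $1/4\le\phi\le3/4$. When speaking of $\phi$ at $x$, we take $u$, $s$ and membership in a core to refer to $x/r$.

### C.2. Geometry

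**Lemma C.1 (Stationary points lie at the end).** *If $u\notin W$, then $|\nabla\mathsf P\phi(x)|\ge8/K$.*

*Proof.* Let $\Theta$ equal $\psi$ on $U$ and $\psi_0$ elsewhere. We first show that $\Theta$ rises at rate $1/2$ along some unit vector on $B(u,1)$.

If the ball lies in $U$, the direction $(1,0)$ gives rate $1-8k^2\nu=3/4$. If the ball misses $U$, some coordinate of $u$ exceeds $8$ in modulus. Moving that coordinate toward zero gives rate one.

Otherwise the ball meets both $U$ and its complement, and $s\le s_{m+1}$ because $u\notin W$. Since $\psi\ge\psi_0$ on $U$, it suffices to find a direction along which both functions rise and no segment in the ball exits $U$. Put

$$\varsigma_l=\operatorname{sign}(y_l-\gamma_l(s))\,\mathbf 1\{|y_l-\gamma_l(s)|>2\}.$$

On the ball, $y_l'-\gamma_l(s')$ differs from its central value by less than $2$. There are three cases.

- If $\varsigma=0$, a point of the ball belongs to $U$ exactly when $s'\ge-8$. Thus $s<-7$, and $(1,0)$ works with rate one.
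- If $\varsigma\ne0$ and $s\ge1$, take $v=(-1,-\varsigma/(4k))$. The rate of $\psi_0$ is at least $3/4$. The rate of $\psi$ is at least $-1+2-1/4=3/4$. Also $|v|\le3/2$.
- If $\varsigma\ne0$ and $s<1$, then $\gamma=0$ on the ball. Take $v=(0,-\varsigma/|\varsigma|)$. Both rates are at least one.

In the last two cases, a segment in direction $v$ cannot exit any $C_j$. It clearly preserves the constraints on $s'$. Suppose a constraint $\pm(y'_l-\gamma^j_l(s'))\le\varrho_j(s')$ is tight. Then (C.1) gives $\pm(y'_l-\gamma_l(s'))\ge8$, so $\varsigma_l=\pm1$. The slack therefore increases, at rate at least $1/(4k)-\nu-\alpha>0$. This proves the claim for $\Theta$.

Now consider $\Psi$ on a unit ball whose center has $u\notin W$.

- If the center is more than $R/4+1$ from $x^0$ in some coordinate, then $\Psi=\Psi_0$ on the ball, with slope $\pm1$ in that coordinate.
- Otherwise, if some $|w_i|\ge1$, use that coordinate. Its background slope is $\pm1$, and the added term is $(8/R)(R/16)=1/2$-Lipschitz in it.
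- In the remaining case $\chi=1$ on the ball. Use the direction found for $\Theta$, multiplied by $\iota$.

Thus $\phi$ rises at rate $1/(16nRr)\ge16/K\ge16\epsilon$ on $B(x,r)$. Lemma B.2 completes the proof. ∎

**Lemma C.2 (An unknown turn hides the rest).** *Fix $j\le m$, all $\omega_i$ with $i\ne j$, and a point $u$. Then*

$$\mathbb P\big(u\in(U\setminus U_j)\cup W\big)\le\epsilon^5.$$

*Moreover, $U$ and $U_j$ coincide on $\{s\le s_j+b\}$.*

*Proof.* Suppose $s\le s_j+b$ and $u\in C_i$ for some $i>j$. Then

$$\|y-\gamma^j(s)\|_\infty\le8+\alpha(s-s_j)_++\nu b\,\mathbf 1\{s>s_j\}\le\varrho_j(s),$$

so $u\in C_j$. This proves the last assertion and shows that the event is empty for such $s$.

If $s_j+b<s\le s_{j+1}$, the event implies $\|y-\gamma(s)\|_\infty\le8+\alpha(s-s_j)\le2\alpha(s-s_j)$. If $s>s_{j+1}$, it implies $\|y-\gamma(s)\|_\infty\le3\alpha D$.

In both cases, $\gamma(s)$ equals $\min\{s-s_j,D\}\,\omega_j$ plus a fixed vector. So $\omega_j$ is confined to a cube of side $6\alpha$, which is less than the spacing of $\Omega$. The cube contains at most one of the $|\Omega|^k\ge\epsilon^{-5}$ possible values. ∎

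### C.3. Proof of Theorem 2(i)

Let the *zone* $A_j$ consist of the points $x$ in a core with $s_j\le s\le s_j+b$. The zones are deterministic, and distinct zones are at least $D/2$ apart. Charge a query to $j$ if it is within $D/5$ of $A_j$. An index becomes *open* once $q$ queries have been charged to it, where $q$ is chosen below.

Consider an algorithm with fewer than $mq$ queries. At every time $t$, including the time of output, there is a least unopened index $j_t\le m$. A *censored* run answers query $t$ with $\mathbf 1_U$ replaced by $\mathbf 1_{U_{j_t}}$. Call the query *lucky* if $u\in U\setminus U_{j_t}$, and call the output lucky if $u\in W$.

The true and censored runs can be coupled to agree until the first lucky query. Let $E_j$ be the event that a lucky query or output occurs while $j_t=j$. Then

$$\mathbb P_{\rm true}(\text{output has }u\in W)\le\sum_{j=1}^m\mathbb P_{\rm cens}(E_j).\tag{C.3}$$

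Fix $j$ and all $\omega_i$ with $i\ne j$. Stop the censored run when $j$ opens. Before that time $j_t\le j$, so an answer can depend on $\omega_j$ only if its query lies in $A_j$. There are at most $q$ such queries.

Define a reference run by replacing $\omega_j$ with zero in these answers. Its transcript is independent of $\omega_j$, so Lemma C.2 gives $\mathbb P_{\rm ref}(E_j)\le mq\epsilon^5$.

The replacement changes each mean by at most $8k^2\nu b/(8nR)\le b/(4R)$. Both means lie in $[1/4,3/4]$, so each affected answer has $\chi^2$-divergence at most $b^2/R^2$. Take $q=\lfloor R^2/b^2\rfloor$. The likelihood ratio of the stopped transcripts then has second moment at most $(1+b^2/R^2)^q\le e$. By Cauchy–Schwarz, (C.3) is at most

$$m\sqrt{emq\epsilon^5}<1/4,$$

because $m\le2^{-14}/\epsilon$ and $q\le\epsilon^{-2}$.

A point with $|\nabla\mathsf P\phi|_a\le3\epsilon$ has $|\nabla\mathsf P\phi|\le3/K$, and hence $u\in W$ by Lemma C.1. Thus $\phi$ is $(mq-1)$-hard.

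For fixed $k\ge11$, choose $D=b/\alpha$. Then $b\asymp\epsilon^{-5/k}$, $m=\epsilon^{-1+10/k+o(1)}$ and $q=\epsilon^{-2+10/k+o(1)}$. In particular $m\ge4$ for small $\epsilon$, and Lemma B.1 gives the result. ∎

## D. Proof of Theorem 2(ii)

Take $k=\lceil5\log_2(1/\epsilon)\rceil$. Then $\Omega=\{\pm\nu\}$, so $\omega_{jl}=\nu\vartheta_{jl}$ for independent uniform signs $\vartheta_{jl}$. The quantities $k,b,r$ are bounded by fixed powers of $\Lambda$. We remove each sign from the observed function and encode it in the equilibrium of many further modes.

**Step 1: priors with equal moments.** Let $\Delta\le1/2$ be the distance in $C[0,1]$ from $v^{2/3}$ to the polynomials of degree at most $k$. A best approximant is bounded by $2$, so Markov's polynomial inequality bounds its derivative by $4k^2$. Hence $v^{2/3}\le2\Delta+4k^2v$ on $[0,1]$. Taking $v=(8k^2)^{-3}$ gives $\Delta\ge1/(256k^4)$.

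By Hahn–Banach, some signed measure of total variation one annihilates these polynomials and integrates $v^{2/3}$ to $\Delta$. Twice its positive and negative parts are probability measures $\pi_+$ and $\pi_-$ on $[0,1]$. They share their first $k$ moments, and

$$\int v^{2/3}\,d\pi_\pm=c_0\pm\Delta$$

for some $c_0\in[0,1]$.

Put $N=\lfloor(d-n)/k\rfloor$. Given the signs, draw $v_{jli}\sim\pi_{\vartheta_{jl}}$ independently for $j\le m$, $l\le k$ and $i\le N$. By Hoeffding's inequality and $d\ge\Lambda^C$, with probability at least $9/10$,

$$\Big|\frac1N\sum_iv_{jli}^{2/3}-c_0-\vartheta_{jl}\Delta\Big|\le N^{-1/4}\quad\text{for all }j,l.\tag{D.1}$$

**Step 2: the encoded function.** On $A_j$, the set $U$ coincides with $U_j$, and each term $|y_l-\gamma_l(s)|$ is an affine function of the sign $\vartheta_{jl}$. Therefore

$$\phi=\phi_j^\circ+K^{-1}\sum_l\vartheta_{jl}\zeta_{jl}\quad\text{on }A_j,$$

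where $\phi_j^\circ$ and $\zeta_{jl}$ depend only on earlier turns. Extend $\zeta_{jl}$ by zero outside $A_j$. It contains the factor $\mathbf 1_U$ and satisfies $|\zeta_{jl}|\le B_1:=512rb$.

Let $\chi_j:\mathbb R^n\to[0,1]$ be a periodic $10/D$-Lipschitz cutoff, equal to one within $D/10$ of $A_j$ and zero beyond $D/5$. These cutoffs have disjoint supports.

Denote the next $kN$ modes by $z_{li}$, and set

$$S=\sqrt{Na_n/a_d},\qquad t_{li}=S\sin z_{li},\qquad H_l=\frac{N^{-1}\sum_it_{li}^2-c_0}{\Delta}.$$

Let $V(z)=S^4(\cos z-\frac13\cos^3z)$, so that $V'(z_{li})=-St_{li}^3$. For a parameter $M\ge1$, define

$$\tilde\phi(x,z)=\phi(x)+\frac1K\sum_{j,l}\zeta_{jl}(x)(H_l-\vartheta_{jl})+\frac M{KN}\sum_{l,i}\Big(V(z_{li})+\sum_j\chi_j(x)v_{jli}t_{li}\Big).\tag{D.2}$$

As a function of $z$, this is a sum of one-variable trigonometric polynomials of degree at most three. Multiply each term of frequency $p$ by $e^{p^2/2}$, and call the result $\phi^*$. Then $\mathsf P\phi^*=\mathsf P_x\tilde\phi$, where $\mathsf P_x$ smooths in $x$ only.

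Below, $M$ and $D$ will be fixed powers of $\Lambda$, chosen independently of the constant $C$ in the theorem. The hypotheses give $S^4/K\le\Lambda^{-2C}$ and $K\ge\epsilon^{-3/4}$. For large $C$ and small $\epsilon$, we therefore have $m\ge4$ and

$$|\phi^*-\phi|=O\Big(\frac{k(B_1S^2/\Delta+MS^4)}K\Big)\le\frac18.$$

Thus $1/8\le\phi^*\le7/8$.

**Step 3: stationarity recovers the signs.** Assume (D.1) and $|\nabla\mathsf P\phi^*(x,z)|_a\le3\epsilon$. Put

$$\bar\zeta_l=\sum_j\mathsf P\zeta_{jl}(x),\qquad \bar v_{li}=\sum_jv_{jli}\mathsf P\chi_j(x).$$

Then $|\bar\zeta_l|\le B_1$ and $\bar v_{li}\in[0,1]$. Differentiation gives

$$K\,\partial_{z_{li}}\mathsf P\phi^*=\frac SN\Big[\frac{2\bar\zeta_l}\Delta t_{li}\cos z_{li}+M(\bar v_{li}\cos z_{li}-t_{li}^3)\Big].$$

Fix $l$, and let $\|\cdot\|$ denote the root mean square over $i$. Since $|\nabla_z\mathsf P\phi^*|\le3\epsilon/\sqrt{a_d}$, the bracket has norm at most $3$. With $\eta=2B_1/(\Delta M)$, it follows that

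$$\|t^3-\bar v\cos z\|\le\eta(1+\|t\|).$$

We will have $\eta\le1/4$. Since $\|t\|\le\|t^3\|^{1/3}$, the last inequality forces $\|t^3\|\le2$, and so $\|t\|,\|t^2\|\le2$. Using $1-|\cos z|\le t^2/N$, we obtain

$$\big\||t|^3-\bar v\big\|\le3\eta+2/N.$$

Take $D\ge20r$, so that $\mathbb P(|Z|>D/20)\le\epsilon^2$ in $\mathbb R^n$. If $x$ is within $D/20$ of $A_j$, then $|\bar v_{li}-v_{jli}|\le\epsilon^2\le1/N$. The inequality $|p^{2/3}-q^{2/3}|\le|p-q|^{2/3}$ for $p,q\ge0$, Jensen's inequality and (D.1) now give

$$|H_l-\vartheta_{jl}|\le\eta':=\frac{(3\eta+3/N)^{2/3}+N^{-1/4}}\Delta.$$

Hold $z$ fixed. The function $\sum_{j,l}\zeta_{jl}(H_l-\vartheta_{jl})$ is bounded in modulus by $kB_1\eta'$ on $B(x,D/20)$ and by $4kB_1/\Delta$ everywhere. The last term of (D.2) is $20kM/(KD)$-Lipschitz in $x$. Since $|\nabla\mathsf Ph|\le(\mathsf Ph^2)^{1/2}$ for bounded $h$,

$$K|\nabla_x\mathsf P\phi^*-\nabla\mathsf P\phi|\le kB_1(\eta'+4\epsilon/\Delta)+20kM/D.$$

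The quantities $k$, $B_1$ and $1/\Delta$ are bounded by fixed powers of $\Lambda$ and do not depend on $M$, $D$ or $N$. Choose $M$, and then $D\ge b/\alpha$, as sufficiently large powers of $\Lambda$. Then take $C$ large, which makes $N$ large. The right side is now at most one.

Hence $|\nabla\mathsf P\phi(x)|\le4/K$, and Lemma C.1 gives $u\in W$.

**Step 4: queries do not reveal the signs.** Use the censoring argument of Appendix C.3, censoring the factor $\mathbf 1_U$ in both $\phi$ and $\zeta_{jl}$. Take

$$q=\Big\lfloor\frac{K^2N^2}{160M^2S^2}\Big\rfloor=\Big\lfloor\frac{Na_d}{160M^2\epsilon^2}\Big\rfloor\ge1.$$

Fix $j$ and all hidden variables with other turn indices, and stop when $j$ opens. The signs $\vartheta_{jl}$ cancel in (D.2), and all $\zeta_{j'l}$ with $j'>j$ are censored. The transcript thus depends on turn $j$ only through the variables $v_{jli}$, and only in at most $q$ answers.

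Vary one such variable $v$ and fix the others. Each affected mean has the form $p+hv$, with $p\in[1/8,7/8]$ and $|h|\le2MS/(KN)$. The probability $P_v(\mathcal T)$ of a stopped transcript $\mathcal T$ is a polynomial in $v$. For complex $|v|\le2$, Cauchy–Schwarz gives

$$|p+hv|+|1-p-hv|\le\Big(1+\frac{|hv|^2}{p(1-p)}\Big)^{1/2}\le(1+1/q)^{1/2}.$$

Summing over the decision tree yields $\sum_{\mathcal T}|P_v(\mathcal T)|\le\sqrt e<2$. By Cauchy's formula, the coefficient of $v^i$ has $\ell^1$-norm at most $2^{1-i}$.

The priors share their first $k$ moments. Changing the law of $v$ from $\pi_-$ to $\pi_+$ therefore changes the transcript law by at most $2^{1-k}\le2\epsilon^5$ in $\ell^1$.

Make this change for at most $kN\le d$ variables, one at a time. The resulting reference transcript, in which every $v_{jli}$ has law $\pi_+$, is independent of $\omega_j$. By Lemma C.2, the sum in (C.3) is at most

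$$m(mq+2d)\epsilon^5<1/10,$$

because $m\le2^{-14}/\epsilon$, $d\le\epsilon^{-1/2}$ and $q\le\epsilon^{-5/2}$.

Adding the failure probability of (D.1) shows that $\phi^*$ is $(mq-1)$-hard. Finally,

$$mq-1\ge\sqrt{a_n}\,d\,a_d\,\epsilon^{-3}\Lambda^{-O(1)},$$

and Lemma B.1 completes the proof. ∎

## E. Proof of Theorem 2(iii)

Let $\boldsymbol\theta=(\theta,\theta')\sim\mathcal N(0,I_{2d})$ and $h(s)=1/(1+e^{-s})$. For $t\in(0,1]$, define

$$X(x)=d^{-1/2}\sum_{i\le d}(\theta_i\cos x_i+\theta_i'\sin x_i),\qquad \phi(x)=h(tX(x)).$$

**A fixed point is rarely stationary.** The field is stationary in law, so it suffices to consider $x=0$. Outside an event of probability

$$p\le4\exp(-c\min\{d,t^{-2}\}),$$

we have $|\boldsymbol\theta|^2\le4d$, $\|\theta'\|_1\ge d/2$ and $|X(0)|\le1/t$.

Fix such coefficients. Then $\mathbb E_ZX(Z)=e^{-1/2}X(0)$ and $\operatorname{Var}_ZX(Z)\le4$. Thus $\mathbb E_Z(tX(Z))^2\le5$, and Markov's inequality gives $\mathbb E_Zh'(tX(Z))\ge h'(4)/2$.

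For $v=d^{-1/2}\operatorname{sign}(\theta')$, the variable $\partial_vX(Z)$ has mean $e^{-1/2}\|\theta'\|_1/d\ge0.3$ and variance at most $4/d$. Since $0\le h'\le1/4$,

$$\partial_v\mathsf P\phi(0)=t\,\mathbb E_Z[h'(tX(Z))\partial_vX(Z)]\ge t\Big(0.15\,h'(4)-\frac1{2\sqrt d}\Big)\ge c_1t$$

for $d\ge C$ and an absolute $c_1>0$. Choose $t=4\epsilon/(c_1\sqrt{a_d})$, which is small when $a_d\ge C\epsilon^2$. Any fixed point then satisfies $|\nabla\mathsf P\phi|_a\le3\epsilon$ with probability at most $p$.

**Each query gives little information.** The logistic likelihood is log-concave in $\boldsymbol\theta$. A probability density proportional to the standard Gaussian density times a log-concave function has covariance at most $I$ [20]. Hence, after any history, $X(x)$ has posterior variance at most one at every $x$.

The Kullback–Leibler divergence between Bernoulli laws with logits $s,s'$ is at most $(s-s')^2/8$. Compare each answer with the Bernoulli law whose logit is the posterior mean of $tX(x)$. The chain rule then bounds the mutual information after $Q$ queries by

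$$I(\boldsymbol\theta;\hat x)\le Qt^2/8.$$

Under the product of the marginals of $\boldsymbol\theta$ and $\hat x$, success has probability at most $p$. Data processing for the success event gives

$$\mathbb P(\text{success})\le\frac{Qt^2/8+\log2}{\log(1/p)}.$$

This is at most $1/4$ when $Q\le ct^{-2}\min\{d,t^{-2}\}$ and $\min\{d,t^{-2}\}$ is large enough. Lemma B.1 gives the claim. ∎

## F. Proof of Theorem 3

(a) Combine Theorem 1 with Theorem 2(ii), applied at the index $\min\{d,\lfloor\epsilon^{-1/2}\Lambda^{-C}\rfloor\}$.

(b) Here $\tau<\infty$, so Theorem 1 gives the upper bound. Every $a_i$ is positive, so Theorem 2(i) applies for arbitrarily large $k$.

(c) For $\beta>1$, argue as in (b).

For $\beta=1$, the lower bound is unchanged. For the upper bound, set to zero all weights below $(\epsilon/(6\ell))^2$. By Lemma 1, the discarded modes contribute at most $\epsilon L/2$ to $|\nabla\Phi|_a$. The remaining $\epsilon^{-2+o(1)}$ weights have sum $\epsilon^{-o(1)}$. Apply Theorem 1 to them with accuracy $\epsilon/2$.

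For $\beta<1$, apply Theorem 2(ii) with $d=\lfloor\epsilon^{-s}\rfloor$, where $0<s<1/(2+2\beta)$. Since $a_n=\epsilon^{o(1)}$, the exponent is at least $3+s(1-\beta)$. Let $s$ increase to $1/(2+2\beta)$. Theorem 2(iii) with $d=\lceil\epsilon^{-2/(1+\beta)}\rceil$ gives the exponent $4/(1+\beta)$. When every $a_i$ equals one, it gives $c\kappa\epsilon^{-4}$. ∎
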